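# Worst-case burn-in of the MALA algorithm with annealed proposals under a Gaussian reference measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The Metropolis-adjusted Langevin algorithm with annealed proposals (aMALA) has a step size $\delta$ and a weight $\gamma\in[1,2]$ on the gradient. Bédard (2024) studied it on $N$-dimensional approximations of a change of measure from a Gaussian, whose potential has a bounded and Lipschitz gradient. For a starting point that is fixed as $N$ grows, a suitable $\gamma$ lowers the non-stationary cost from MALA's $N^{1/2}$ to $N^{1/3}$.

We determine how far tuning can go, for the same targets, when the starting point may recede. Consider starting points whose standardized coordinates have bounded mean square and whose Sobolev norm is at most of order $R=N^\beta$, with $0<\beta\le1/2$. The best fixed tuning then has a worst-case total variation burn-in of exact order $R\log N/\log\log N$. The lower bound holds for all $(\gamma,\delta)$ on a single strongly log-concave target, which differs from the Gaussian in two coordinates. The exponent $1/3$ can thus be improved when $\beta<1/3$, and no fixed tuning attains it on this target when $\beta>1/3$.

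On the same target, tunings that change adaptively or at random still need at least order $R^{1/2}(\log N)^{-3/2}$ iterations. The largest spectral gap over all fixed tunings is asymptotic to an explicit constant times $\log N/\sqrt N$, and an explicit tuning achieves this order on every target of the class.

**MSC2020 subject classifications:** Primary 60J22; secondary 65C05.

**Keywords:** Markov chain Monte Carlo, Metropolis-adjusted Langevin algorithm, lower bound, mixing time, spectral gap, transience

## 1 Introduction

A Metropolis-Hastings sampler explores a density $\pi^N$ on $\mathbb R^N$ by drawing a candidate $y$ from a proposal density $q(x,\cdot)$. It moves from $x$ to $y$ with probability
$$\alpha(x,y)=1\wedge e^{\Lambda(x,y)},\qquad \Lambda(x,y)=\log\frac{\pi^N(y)q(y,x)}{\pi^N(x)q(x,y)} .$$
The Metropolis-adjusted Langevin algorithm (MALA) uses the proposal $\mathcal N(x+\delta\nabla\log\pi^N(x),2\delta I_N)$. Its step size must shrink with the dimension, and $1/\delta$ is the customary measure of its cost. This cost is of order $N^{1/3}$ in stationarity for smooth product targets (Roberts and Rosenthal, 1998). Out of stationarity it is of order $N^{1/2}$, both for Gaussian targets (Christensen et al., 2005) and for changes of measure from a Gaussian (Kuntz et al., 2018).

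The aMALA of Boisvert-Beaudry and Bédard (2022) multiplies the gradient in the proposal mean by a weight $\gamma\in[1,2]$. In the framework of Kuntz et al. (2018), Bédard (2024) showed that $\gamma=1+\delta/2$ permits steps of order $N^{-1/3}$ out of stationarity, and argued that it permits steps of order $N^{-1/5}$ in stationarity. The transient phase is described there through one statistic, the mean square $S$ of the standardized coordinates. Its limiting equation involves the starting point only through the initial value of $S$, and does not involve the change of measure at all. We ask how much more can be gained from the pair $(\gamma,\delta)$.

Part of the answer is known under another name. With $\gamma=2/(1+\sqrt{1-2\delta})=1+\delta/2+\mathcal O(\delta^2)$, the preconditioned aMALA is the semi-implicit, or Crank-Nicolson, Langevin sampler (Beskos et al., 2008; Cotter et al., 2013). Its step size need not depend on $N$ when the starting point is fixed. Any obstruction must therefore involve the starting point. For smooth, strongly log-concave targets, Eberle (2014) proved that this sampler contracts on a ball of radius $R$ when $1/\delta$ exceeds a constant times some power of $1+R$. Hairer et al. (2014) obtained dimension-free spectral gaps for its gradient-free counterpart, under a lower bound on acceptance probabilities.

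The closest lower bounds concern $\gamma=1$. Lee et al. (2021) showed that the relaxation time of MALA is at least of order $\sqrt{N/\log N}$ on Gaussians. This obstruction disappears when $\gamma$ is free, since the Crank-Nicolson tuning never rejects on the reference Gaussian. The non-Gaussian examples of Chewi et al. (2021), Lee et al. (2021), Wu et al. (2022) and Qin (2026) add cosines of vanishing wavelength in a growing number of coordinates, and so lie outside the framework of Bédard (2024). We borrow from these papers the use of a trigonometric perturbation and the split between small steps and rejected steps. Our perturbation is fixed, however, and it acts through the drift of the proposal rather than through its noise.

Our main result is the exact order of the best burn-in that a fixed tuning can guarantee from starting points with bounded $S$ at distance $R=N^\beta$, $0<\beta\le 1/2$. It is $R\log N/\log\log N$. In particular, if only a bound on $S$ is known, then aMALA has the same worst-case exponent $1/2$ as MALA. We also give a lower bound for tunings that change along the run, and we find the optimal spectral gap on our example, including its constant. We know of no earlier lower bound on these quantities that covers all tunings of aMALA in this framework.

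The framework is set out in §2, the results are stated in §3, and §4 is a discussion. All proofs are in Appendices A to D.

## 2 Framework

### 2.1 Target measures and assumptions

Let $\Pi_0=\mathcal N(0,\mathcal C)$ be a Gaussian measure on a separable Hilbert space, with $\mathcal C\phi_j=\lambda_j^2\phi_j$ for an orthonormal basis $\{\phi_j\}$. For some $s\ge0$, let $\mathcal H^s$ be the space with squared norm $\sum_j j^{2s}\langle\cdot,\phi_j\rangle^2$. The target satisfies $\mathrm d\Pi/\mathrm d\Pi_0\propto e^{-\Psi}$. We impose the assumptions of Bédard (2024, §2.4) throughout:

1. $\lambda_j\asymp j^{-\kappa}$ for some $\kappa>s+1/2$.
2. $\Psi$ is defined on all of $\mathcal H^s$, and $\nabla\Psi:\mathcal H^s\to\mathcal H^{-s}$ is bounded and globally Lipschitz.

We use standardized coordinates, in which $x\in\mathbb R^N$ represents $\sum_{j\le N}\lambda_jx_j\phi_j$. The $N$-dimensional target is
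$$\pi^N(x)\propto\exp\{-|x|^2/2-U(x)\},\qquad U(x)=\Psi\Big(\sum_{j\le N}\lambda_jx_j\phi_j\Big),$$
where $|\cdot|$ is the Euclidean norm. The statistic followed by Bédard (2024) is $S(x)=|x|^2/N$.

Up to a constant factor, the $\mathcal H^s$-norm becomes
$$\|x\|^2=\sum_{j\le N}w_jx_j^2,\qquad w_j=\frac{j^{2s}\lambda_j^2}{\sum_{i\ge1}i^{2s}\lambda_i^2}.$$
Thus $\|x\|\le|x|$, $\sum_jw_j=1$ and $Nw_N\to0$. Write $g=\nabla U$. The assumptions provide an $L>0$, independent of $N$, such that
$$|\langle g(x),u\rangle|\le L\|u\|,\qquad |\langle g(x)-g(y),u\rangle|\le L\|x-y\|\,\|u\| . \tag{1}$$

### 2.2 Algorithm

A *tuning* is a pair $(\gamma,\delta)\in[1,2]\times(0,\infty)$, which may depend on $N$ and on the target. In our coordinates, the preconditioned aMALA proposes
$$y=x-\gamma\delta\{x+g(x)\}+\sqrt{2\delta}\,\xi,\qquad \xi\sim\mathcal N(0,I_N). \tag{2}$$
We denote its transition kernel by $P$ and its mean acceptance probability at $x$ by $a(x)$. We also set
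$$h=\gamma\delta,\qquad\rho=1-h,\qquad\varepsilon=1-\gamma+\gamma^2\delta/2,\qquad\text{so that}\quad1-\rho^2=2\delta(1-\varepsilon). \tag{3}$$
MALA has $\varepsilon=\delta/2$, the rule $\gamma=1+\delta/2$ has $\varepsilon=\delta^2/2+\delta^3/8$, and the Crank-Nicolson tuning has $\varepsilon=0$.

### 2.3 Measures of cost

Fix $\beta\in(0,1/2]$ and let $R=N^\beta$. The starting points and the burn-in that we consider are
$$\mathcal S_R=\{x:S(x)\le4,\ \|x\|\le2R\},$$
$$T(\gamma,\delta;R)=\inf\Big\{n:\sup_{x\in\mathcal S_R}\|P^n(x,\cdot)-\pi^N\|_{\rm TV}\le\tfrac14\Big\}.$$
When $\beta=1/2$, the set $\mathcal S_R$ is simply $\{S\le4\}$.

The right spectral gap is
$$\operatorname{Gap}(\gamma,\delta)=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_{\pi^N}(f)},\qquad\mathcal E(f)=\frac12\iint\{f(x)-f(y)\}^2\pi^N(\mathrm dx)P(x,\mathrm dy),$$
where $f$ ranges over non-constant elements of $L^2(\pi^N)$. The gap of the limiting Langevin diffusion is $\lambda_\Pi=\inf_f\Pi(|\nabla f|^2)/\operatorname{Var}_\Pi(f)$. Here $f$ ranges over non-constant $C_b^\infty$ functions of finitely many standardized coordinates. Appendix D shows that $\lambda_\Pi>0$.

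### 2.4 An example

All our lower bounds use the same target. Fix $b\in(0,1)$ and let $\Psi_b$ correspond to
$$U(x)=b\{\sin x_1+v(x_2)\},\qquad v(u)=\int_0^u\frac{\mathrm dr}{\log(e+r^2)} . \tag{4}$$
Since $0<v'\le1$ and $|v''|\le1$, this potential satisfies the assumptions for every admissible $\mathcal C$. The Hessian of $-\log\pi^N$ lies between $(1-b)I_N$ and $(1+b)I_N$. The target is therefore strongly log-concave, with a condition number as close to one as we wish.

## 3 Asymptotic tuning results for aMALA

### 3.1 Out-of-stationarity results for fixed tunings

The constants $c,C>0$ below do not depend on $N$, and all statements hold for $N$ large enough.

**Theorem 1.** *Let $R=N^\beta$ with $0<\beta\le1/2$.*

*(a) For every target satisfying the assumptions of §2.1, the tuning*
$$\delta=\frac{\log\log N}{16LR},\qquad\gamma=\frac2{1+\sqrt{1-2\delta}}$$
*has $T(\gamma,\delta;R)\le C\,R\log N/\log\log N$.*

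*(b) For the target $\Psi_b$,*
$$\inf_{\gamma\in[1,2],\,\delta>0}T(\gamma,\delta;R)\ge c\,\frac{R\log N}{\log\log N}.$$
*This remains true if the starting points are restricted to those with $S(x)=1$.*

*Proof.* See Appendix B for (b) and Appendix C for (a). □

The reason why $\gamma$ cannot help is visible in the acceptance ratio. Let
$$B(x,y)=U(x)-U(y)-\langle g(y),x-y\rangle$$
be the Bregman divergence of $U$. Up to a centred Gaussian term and a remainder, Lemma 1 gives
$$\Lambda\approx\varepsilon\delta N(S-1)-\varepsilon^2\delta NS+B(x,y).$$
The weight $\gamma$ controls the first two terms through $\varepsilon$, and on the sphere $S=1$ their sum is never positive. The last term is small at a fixed starting point. At distance $R$, however, the drift has length about $\delta R$, and $B$ can be negative of that order. This requires only that $U$ be non-convex, which is compatible with a strongly log-concave target.

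For $\Psi_b$ and a drift of moderate length $J$, a positive fraction of the states on the way in have holding times exponential in $J$. The burn-in is then roughly $(R/J)(\log N+e^{cJ})$, which is smallest when $J$ is of order $\log\log N$. With a much longer drift, a single state can hold the chain for a very long time.

**Proposition 1.** *Consider $\Psi_b$ with the transient tuning of Bédard (2024), namely $\delta=\ell_1^2N^{-1/3}$ and $\gamma=1+\delta/2$ for a fixed $\ell_1>0$. For each fixed $S_0\in(0,4]$, there are points with $S(x)=S_0$ and $a(x)\le\exp(-cN^{1/6})$.*

*By contrast, MALA satisfies $T(1,N^{-1/2};\sqrt N)\le C\sqrt N\log N$ for every target of §2.1.*

*Proof.* See Appendices B and C. □

This does not contradict Theorem 1 of Bédard (2024), in which the starting points are projections of one element of $\mathcal H^s$. It shows that this requirement cannot be replaced by a bound on $S$. From the points above with $S_0\ne1$, the statistic stays constant over the relevant time scale, while the solution of the limiting equation moves towards $1$.

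### 3.2 Tunings that change along the run

Bédard (2024) suggests adjusting the tuning as the chain evolves. Random step sizes are also known to make MALA more robust (Grazzi et al., 2026; Qin, 2026). We cover both strategies by allowing $(\gamma_k,\delta_k)\in[1,2]\times(0,\infty)$ to depend on the target, the past of the run, the current state and auxiliary randomness. Iteration $k$ is then an ordinary aMALA step, with $(\gamma_k,\delta_k)$ used in both proposal densities of the acceptance ratio.

**Theorem 2.** *Consider $\Psi_b$ and $R=N^\beta$ with $0<\beta\le1/2$. There is a starting point in $\mathcal S_R$, with $S=1$, such that under every such rule the law of the chain remains at total variation distance $1-o(1)$ from $\pi^N$ during the first $cR^{1/2}(\log N)^{-3/2}$ iterations.*

*Proof.* See Appendix B. □

This bound comes from the concave part of $v$, which penalizes long moves wherever they land. We do not prove a matching upper bound.

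### 3.3 Tuning results for the spectral gap

The spectral gap involves all states, including those with $S$ arbitrarily large. A positive $\varepsilon$ helps the chain to leave such states but hinders it near the origin, and the two effects can be balanced exactly.

Let $D$ be the infimum of those $D'\ge0$ for which there is a constant $C$ with
$$B((1+\tau)x,x)\ge-D'\tau|x|-C\qquad\text{for all }N,\ x\in\mathbb R^N,\ \tau\in[0,1].$$
This number measures the failure of convexity of $\Psi$ along rays. We have $D\le2L$ in general, and $D=0$ when $\Psi$ is convex.

**Theorem 3.** *(a) Consider any target of §2.1, and fix $\ell>0$ with $2D\ell<1$. The tuning*
$$\delta=\frac{\ell\log N}{\sqrt N},\qquad\gamma=1+\frac\delta2-\frac1{4\ell\sqrt N} \tag{5}$$
*has $\operatorname{Gap}(\gamma,\delta)\sim\lambda_\Pi\delta$ as $N\to\infty$.*

*(b) The target $\Psi_b$ has $D=b$, and*
$$\sup_{\gamma\in[1,2],\,\delta>0}\operatorname{Gap}(\gamma,\delta)\sim\frac{\lambda_\Pi}{2D}\,\frac{\log N}{\sqrt N}.$$

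*Proof.* See Appendix D. □

The threshold $2D\ell=1$ in (a) is therefore sharp. The gap governs the asymptotic variance of the worst square-integrable function under stationarity. Such a function may be concentrated on very unlikely states, so (b) is compatible with a cost of $N^{1/5}$ measured by the expected squared jumping distance.

## 4 Discussion

The weight $\gamma$ corrects the discretization of the Gaussian part of the target, and it can remove that error completely. It cannot correct the error made on $\Psi$ along a long drift. For fixed tunings and starting points at distance $N^\beta$, the optimal worst-case exponent is exactly $\beta$. It is below $1/3$ for nearby starting points, and it equals MALA's exponent when only $S$ is controlled.

These are worst-case statements, and the starting points recede as $N$ grows. They suggest that $\delta\|x_0\|$ deserves attention alongside $S(x_0)$ when an initial tuning is chosen. All the starting points in Theorem 1(b) have $S=1$, so that statistic cannot distinguish them from stationary draws.

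For tunings that change along the run, the optimal worst-case exponent lies between $\beta/2$ and $\beta$. Its exact value remains open.

## Appendix A: The acceptance ratio

Constants may depend on $\mathcal C$, $\Psi$, $\beta$ and on any fixed numbers in the statement being proved. They, and all $o(1)$ terms, are uniform over the states and tunings under consideration. A quantity is *negligible* if it is $\mathcal O(N^{-k})$ for every $k$. An iteration draws $\xi$ and an independent uniform variable $V$, and accepts when $\Lambda\ge\log V$.

Put
$$z(x)=\frac{|x|^2-N}{\sqrt N},\qquad\omega=\varepsilon\sqrt{\delta N}.$$
For the current state $x$ and $1\le K\le\sqrt N$, define the event
$$\mathcal G_K=\Big\{\|\xi\|\le K,\ \ |\langle x,\xi\rangle|\le K|x|,\ \ \big||\xi|^2-N\big|\le K\sqrt N\Big\}.$$
The norm $\|\cdot\|$ is $1$-Lipschitz and $\mathbb E\|\xi\|\le1$. Gaussian and chi-squared concentration therefore give $\mathbb P(\mathcal G_K^c)\le Ce^{-cK^2}$. In particular, $\mathcal G_{\log N}$ fails with negligible probability.

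**Lemma 1.** *Let $\delta\le8$. On $\mathcal G_K$,*
$$\|y-\rho x\|\le CK\sqrt\delta, \tag{6}$$
$$|y|^2-|x|^2=-2\delta\{(1-\varepsilon)|x|^2-N\}+2\sqrt{2\delta}\langle x,\xi\rangle+\mathcal O\big(K\delta(|x|+\sqrt N)\big), \tag{7}$$
$$\Lambda=\varepsilon\delta\{(1-\varepsilon)|x|^2-N\}-\varepsilon\sqrt{2\delta}\langle x,\xi\rangle+B(x,y)+\mathcal O\big(K\sqrt\delta+K\delta|\varepsilon|(|x|+\sqrt N)\big). \tag{8}$$
*If moreover $1/2\le S(x)\le4$, then*
$$\Lambda\le B(x,y)-\omega^2/4+C\{K^2+\delta z(x)^2\}, \tag{9}$$
$$|z(y)-z(x)|\le C\sqrt\delta\,\{K+|\omega|+\sqrt\delta\,|z(x)|\}. \tag{10}$$
*Finally, if $\delta>8$ and $S(x)\le4$, then $a(x)$ is negligible.*

*Proof.* Write $y=\rho x+\zeta$ with $\zeta=-hg(x)+\sqrt{2\delta}\,\xi$. Since $|g|\le L$, we get (6). Expanding $|\rho x+\zeta|^2$ and using (1) and (3) gives (7).

Expanding the two Gaussian proposal densities gives the identity
$$\Lambda=\frac\varepsilon2(|x|^2-|y|^2)+U(x)-U(y)+\frac\gamma2\big\{\langle g(x),\zeta\rangle-\langle g(y),x-\rho y\rangle\big\}+\frac{\gamma h}4\big(|g(x)|^2-|g(y)|^2\big).$$
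For the Crank-Nicolson case, compare Proposition 1.3 of Eberle (2014). Now $\frac\gamma2(x-\rho y)=(1-\varepsilon)hx-\frac{\gamma\rho}2\zeta$ and $hx=x-y+\zeta$. By (1),
$$\Lambda=\frac\varepsilon2(|x|^2-|y|^2)+\varepsilon h\langle g(y),x\rangle+B(x,y)+\mathcal O(\|\zeta\|+\delta),$$
and (8) follows from (6) and (7).

The first term of (8) equals $\omega\sqrt\delta\,z-\omega^2S$. When $S\le4$, the second term and the remainder are $\mathcal O(K(1+|\omega|))$. Young's inequality gives (9), and dividing (7) by $\sqrt N$ gives (10).

Suppose that $\delta>8$. Except with probability $Ce^{-cN}$, we have $|\xi|^2\le2N$, and the component of $\xi$ orthogonal to the proposal mean has squared length at least $N/2$. Then $|y|^2\ge8N$. Bounding the reverse proposal density by its maximum gives
$$\Lambda\le\tfrac12(|x|^2-|y|^2+|\xi|^2)+L(|x|+|y|)\le-N/2 .\qquad\square$$

Since $w_1,w_2>0$, inequality (6) also gives $|y_j-\rho x_j|\le CK\sqrt\delta$ for $j=1,2$.

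For $\Psi_b$ we have $B(x,y)=b\{B_1(x_1,y_1)+B_2(x_2,y_2)\}$, where $B_1$ and $B_2$ are the Bregman divergences of $\sin$ and $v$. They satisfy
$$|B_j|\le2|x_j-y_j|,\qquad B_1\le2-(x_1-y_1)\cos y_1 . \tag{11}$$

**Lemma 2.** *Consider $\Psi_b$ and $\delta\le8$. The following hold on $\mathcal G_K$.*

*(a) If $K\sqrt\delta=o(1)$, $x_1>0$, $\rho x_1\in2\pi\mathbb Z$ and $x_2=0$, then $B(x,y)\le C-(1-o(1))\,bhx_1$.*

*(b) If $K\le\log N$, $1/2\le S(x)\le4$ and $R/2\le x_2\le2R$, then*
$$\Lambda\le-\frac{\omega^2}{16}-\frac{c\,\delta^2R}{\log^2N}+C\{K^2+\delta z(x)^2+\delta x_1^2\}. \tag{12}$$

*Proof.* In (a), inequality (6) gives $x_1-y_1=hx_1+o(1)$, $\cos y_1=1-o(1)$ and $y_2=o(1)$. The claim follows from (11).

For (b), we first show that $y_2\ge-C(K+|\omega|)$. This is clear if $\rho\ge0$. If $\rho<0$, then $\delta>1/2$, and $\varepsilon=1-\gamma(1+\rho)/2\ge|\rho|/2$ because $\gamma\in[1,2]$. Hence $|\rho|x_2\le4\varepsilon\sqrt N\le6\omega$, which proves the bound.

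As $v'$ is even and takes values in $(0,1]$,
$$B_2(x_2,y_2)\le B_2(x_2,|y_2|)+2\max(-y_2,0).$$
Also $B_1\le C(K+\delta x_1^2)$ by (6) and (11). Substituting in (9) gives
$$\Lambda\le bB_2(x_2,|y_2|)-\omega^2/8+C(K^2+\delta z^2+\delta x_1^2).$$
The first term is non-positive because $v$ is concave on $[0,\infty)$. This already proves (12) when $\delta\le R^{-1/2}$ or $|\omega|\ge\sqrt R$.

In the remaining case, put $r=\delta R/32\le R/4$. Then $y_2\le x_2-\delta R/2+C\log N\le x_2-r$, and $-y_2\le C\sqrt R\le x_2-r$. Since $v''\le-c/(R\log^2N)$ on $[R/4,2R]$,
$$B_2(x_2,|y_2|)\le\int_{x_2-r}^{x_2}(x_2-u)v''(u)\,\mathrm du\le-\frac{c\,r^2}{R\log^2N}.\qquad\square$$

## Appendix B: Lower bounds on the burn-in

In this appendix the target is $\Psi_b$. For $j\in\{1,2\}$ and $0\le u\le R$, let $x^{[j]}(u)$ have $j$th coordinate $u$, last coordinate $\sqrt{N-u^2}$, and all other coordinates zero. These points have $S=1$, and they belong to $\mathcal S_R$ because $Nw_N\to0$.

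The set $\{\max(x_1,x_2)\ge R^{2/3}\}$ has $\pi^N$-probability $o(1)$. It is therefore enough to show that the chain stays in this set, with probability $1-o(1)$, for the stated time.

### B.1 Proof of Theorem 1(b)

Put $J=hR$ and $n=\lfloor R\log N\rfloor$. With probability $1-o(1)$, each of the first $n$ iterations satisfies $\mathcal G_{\log N}$ and has $V\ge1/N$. We work on this event. The constant $A$ is chosen in Case 2.

**Case 1: $J\le A\log\log N$.** Start at $x^{[1]}(R)$ and put $\bar h=A\log\log N/R$. While $x_1\ge R^{2/3}$, inequality (6) gives
$$y_1\ge(1-\bar h)x_1-C\bar h^{1/2}\log N\ge(1-2\bar h)x_1 .$$
The first coordinate therefore stays above $R^{2/3}$ for $\lfloor\log R/(12\bar h)\rfloor$ iterations. This is the required order.

**Case 2: $A\log\log N<J\le\log^3N$.** Start again at $x^{[1]}(R)$. Let $K$ be a constant multiple of $\sqrt{\log\log N}$ such that $\mathbb P(\mathcal G_K^c)\le\log^{-7}N$. Call an iteration *exceptional* if $\mathcal G_K$ fails or $V<\log^{-7}N$. Since $n\le h^{-1}\log^4N$, Markov's inequality shows that, with probability $1-o(1)$,
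$$\text{at most }h^{-1}\log^{-2}N\text{ of the }n\text{ iterations are exceptional.} \tag{13}$$

Let $M=\lfloor\eta/h\rfloor$, where $\eta\le1/2$ is a small constant. Let $x^0,x^1,\dots$ be the initial state and the states after the successive accepted moves. Summing (6) over at most $M$ moves gives
$$x_1^i=\rho^iR+\mathcal O(h^{-1/2}\log N),\qquad x_2^i=\mathcal O(h^{-1/2}\log N).$$
Applying (6) once more,
$$x_1^i-x_1^{i+1}=\rho^iJ+o(1),\qquad x_2^i-x_2^{i+1}=o(1). \tag{14}$$
Here $\rho^i\ge1/2$, so $x_1^i\ge R/4$ for $i\le M$. It suffices to show that fewer than $M$ moves are accepted. Suppose that $M$ are accepted. We derive a contradiction with (13) in three steps.

*The chain stays near the sphere.* Apply (9) to the first accepted move, for which $z=0$ and $B\le CJ$. This gives $\omega^2\le C\log^3N$. Put $u_i=\sqrt\delta\,|z(x^i)|$. As long as $1/2\le S\le4$, inequality (10) gives
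$$u_{i+1}\le(1+C\delta)u_i+C\delta(K_i+|\omega|),$$
where $K_i=\log N$ for an exceptional move and $K_i=K$ otherwise. We have $\delta M\le\eta$, and (13) gives $\delta\sum_{i<M}K_i\le\eta K+o(1)$. Hence
$$u_i\le C\eta(K+|\omega|),\qquad i\le M,$$
with $C$ independent of $\eta$. This bound implies $z(x^i)=o(\sqrt N)$, so the condition on $S$ persists by induction.

*Some landing points require an exceptional move.* Fix $\eta$ so small that the term $C\delta z^2$ in (9) is at most $\omega^2/4+K^2$. An accepted move that is not exceptional must then have $B\ge-C_1\log\log N$, where $C_1$ does not depend on $A$. On the other hand, if $\cos x_1^{i+1}\ge1/2$, then (11) and (14) give $B(x^i,x^{i+1})\le C-bJ/4$. Take $A=8C_1/b$. Every move with $\cos x_1^{i+1}\ge1/2$ is then exceptional.

*There are many such landing points.* For $0\le i<M$, the sequence $\rho^iJ$ decreases from $J$ to below $(1-\eta/2)J$, with decrements at most $hJ=o(1)$. Since $J\to\infty$, it crosses at least $\eta J/20$ of the intervals $2\pi k+[1,3/2]$, $k\in\mathbb Z$. It spends at least $1/(3hJ)$ consecutive indices in each of them.

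During such a stretch, (14) shows that $x_1^i$ moves modulo $2\pi$ in one direction, by an amount in $[0.9,1.6]$ at each move. Among any eight consecutive landing points, one is therefore within $0.8$ of $2\pi\mathbb Z$ and has cosine at least $1/2$. Altogether at least $c\eta/h$ moves are exceptional, which contradicts (13).

**Case 3: $J>\log^3N$ and $\delta\le R^{-1/4}$.** Choose $u\in[R/2,R]$ with $\rho u\in2\pi\mathbb Z$, and start at $x=x^{[1]}(u)$. By (9) and Lemma 2(a), $\Lambda\le-bJ/4+C\log^2N$ on $\mathcal G_{\log N}$. Thus $a(x)$ is negligible, and with probability $1-o(1)$ the chain does not move in $n$ iterations.

**Case 4: $\delta>R^{-1/4}$.** Start at $x=x^{[2]}(R)$. If $\delta\le8$, then (12) gives $\Lambda\le-c\sqrt R/\log^2N+C\log^2N$ on $\mathcal G_{\log N}$. If $\delta>8$, the last part of Lemma 1 applies. In both situations $a(x)$ is negligible. □

### B.2 Proof of Theorem 2

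Start at $x^{[2]}(R)$, and let $K$ be a sufficiently large constant multiple of $\sqrt{\log N}$. Each tuning is chosen before the corresponding $\xi$ and $V$ are drawn. With probability $1-o(1)$, uniformly over the rules, each of the first $\lfloor\sqrt N\rfloor$ iterations therefore has three properties:

- the event $\mathcal G_K$ holds;
- $V\ge1/N$;
- the candidate is rejected if $\delta>8$ and $S\le4$.

Put $\Delta=A(\log N)^{3/2}R^{-1/2}$, for a new constant $A$. Suppose that the current state satisfies
$$R/2\le x_2\le2R,\qquad|z(x)|+|x_1|\le K/\sqrt\Delta, \tag{15}$$
which implies $S=1+o(1)$. If a move is accepted, then $\Lambda\ge-\log N$, and (12) gives
$$\omega^2+A^2(\delta/\Delta)^2\log N\le C_2(1+\delta/\Delta)\log N,$$
with $C_2$ independent of $A$. Take $A^2>2C_2$. This forces $\delta\le\Delta$, and then $|\omega|\le CK$.

By (6) and (10), the move changes $|z|+|x_1|$ by at most $CK\sqrt\Delta$, and it changes $x_2$ by at most $C\Delta R$. Initially $z=x_1=0$ and $x_2=R$. Hence (15) persists for $c/\Delta$ iterations. □

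### B.3 Proof of the first part of Proposition 1

Choose $x_1\in[\sqrt{S_0N}/2,\sqrt{S_0N}]$ with $\rho x_1\in2\pi\mathbb Z$. Set $x_N=(S_0N-x_1^2)^{1/2}$, and let the other coordinates be zero. Take $K=N^{1/12}$.

Since $\varepsilon=\mathcal O(N^{-2/3})$, equation (8) reads $\Lambda=B+\mathcal O(1)$ on $\mathcal G_K$. Lemma 2(a) gives $B\le-cN^{1/6}$, and $\mathbb P(\mathcal G_K^c)\le C\exp(-cN^{1/6})$. □

## Appendix C: Upper bounds on the burn-in

Let $H_t$ be the semigroup of the $\pi^N$-reversible diffusion
$$\mathrm dX_t=-\{X_t+g(X_t)\}\,\mathrm dt+\sqrt2\,\mathrm dW_t,$$
and let $p_t$ be its transition density. We define $t$ by $e^{-2t}=1-2\delta$, so that $t\sim\delta$ as $\delta\to0$. Write $m(x,y)=q(x,y)\alpha(x,y)$. Both $\pi^N(x)m(x,y)$ and $\pi^N(x)p_t(x,y)$ are symmetric.

Comparing a Langevin proposal with the diffusion by Girsanov's theorem is a standard device (Chewi et al., 2021; Qin, 2026). We use the following one-sided form.

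**Lemma 3.** *Suppose that $N^{-1/2}\le\delta\le R^{-1/2}$, $0\le\varepsilon\le C/\sqrt N$ and $S(x)\le4$.*

*(a) If $\Lambda\ge-u$ on $\mathcal G_{\log N}$ for some $u\ge0$, then $\int\{e^{-u-\delta^{1/4}}p_t(x,y)-m(x,y)\}^+\,\mathrm dy$ is negligible.*

*(b) The relative entropy satisfies $\operatorname{KL}(H_t(x,\cdot)\,|\,\pi^N)\le N^2$.*

*(c) For every law $\mu$, $\operatorname{KL}(\mu H_t\,|\,\pi^N)\le e^{-c\delta}\operatorname{KL}(\mu\,|\,\pi^N)$.*

*Proof.* The proposal is the time-$t$ law of the process $Y$ obtained by replacing $g(X_t)$, in the diffusion started at $x$, by the constant vector
$$\bar g=\frac{hg(x)-(\rho-e^{-t})x}{1-e^{-t}}.$$
Since $\rho^2-e^{-2t}=2\delta\varepsilon$ and $1-e^{-t}\ge\delta$, we have $|\bar g|\le C(1+\varepsilon|x|)\le C$.

By Girsanov's theorem, the path law of $Y$ has density $\exp(\mathcal M_t-\langle\mathcal M\rangle_t/2)$ with respect to that of $X$. Here $\mathcal M$ is a continuous martingale under the law of $X$, with $\langle\mathcal M\rangle_t\le C\delta$. Under that law, the density is at least $e^{-\delta^{1/4}}$ except with probability $e^{-c/\sqrt\delta}$. So there is a negligible $\nu$ such that, for every Borel set $E$,
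$$\int_Em(x,y)\,\mathrm dy\ge e^{-u}\int_Eq(x,y)\,\mathrm dy-\nu\ge e^{-u-\delta^{1/4}}H_t(x,E)-2\nu .$$
This proves (a).

The same change of measure gives $\operatorname{KL}(H_t(x,\cdot)\,|\,q(x,\cdot))\le C$. Part (b) follows from the bounds $\log q\le N\log N$, $-\log\pi^N(y)\le C(N+|y|^2)$ and $\mathbb E|X_t|^2\le CN$.

For (c) we use a smoothing argument due to Miclo (see Bardet et al., 2018). Let $\bar U(x)=\mathbb EU(x+2L\xi)$. By (1), $|U-\bar U|\le2L^2$. The Hessian $\nabla^2\bar U=(2L)^{-1}\mathbb E[g(x+2L\xi)\xi^\top]$ has operator norm at most $1/2$. Thus $\pi^N$ is a uniformly bounded perturbation of a $\frac12$-strongly log-concave density. The Bakry-Émery criterion and the Holley-Stroock perturbation lemma give a logarithmic Sobolev inequality whose constant does not depend on $N$. This implies (c); see Bakry et al. (2014, Chapter 5). □

**Lemma 4.** *Suppose that $N^{-1/2}\le\delta\le R^{-1/2}$ and $0\le\varepsilon\delta N\le1$. If $S(x)\le4$, then on $\mathcal G_{\log N}$,*
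$$S(y)\le4,\qquad\|y\|\le(1-\delta)\|x\|+1,\qquad\Lambda\ge-2-4L\delta\|x\|. \tag{16}$$
*Moreover, $\sup_{x\in\mathcal S_{1/\delta}}\|P^n(x,\cdot)-\pi^N\|_{\rm TV}=o(1)$ for $n\ge C\delta^{-1}\log N$.*

*Proof.* By (7), $|y|^2\le4\rho^2N+2\delta N+o(\delta N)\le4N$. The second bound follows from (6). The third follows from (8) and $|B|\le2L\|x-y\|$.

Let $G=\mathcal S_{1/\delta}$. By (16), a proposal from $G$ leaves $G$ with negligible probability. By (16) and Lemma 3(a), there are a constant $p\in(0,1)$ and a negligible $\nu$ such that $\int(pp_t-m)^+\,\mathrm dy\le\nu$ on $G$. Define
$$\tilde m(x,y)=\{m(x,y)-pp_t(x,y)\}^+\,\mathbf 1_G(x)\mathbf 1_G(y),$$
so that $\int\tilde m\,\mathrm dy\le1-p+\nu$. Let $P'$ be the Markov kernel with density $\tilde m/(1-p+\nu)$ and with its remaining mass at the current state. This kernel is $\pi^N$-reversible and preserves $G$. Set
$$\tilde P=(p-\nu)H_t+(1-p+\nu)P'.$$

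For $x\in G$, the absolutely continuous parts of $P(x,\cdot)$ and $\tilde P(x,\cdot)$ differ in $L^1$ by at most $2\nu+\int_{G^c}q(x,y)\,\mathrm dy$. Both singular parts sit at $x$. The two chains started in $G$ can therefore be coupled to agree for $N$ iterations, except with negligible probability.

Now take $n=\lceil C\delta^{-1}\log N\rceil\le N$, and condition on which steps of the $\tilde P$-chain use $H_t$. Just before the first such step, the chain is in $G$. Just after it, the relative entropy is at most $N^2$, by Lemma 3(b) and convexity. Each later use of $H_t$ multiplies this bound by $e^{-c\delta}$, and $P'$ does not increase relative entropy.

With probability $1-o(1)$, at least $pn/2$ steps use $H_t$. For $C$ large, Pinsker's inequality gives the claim at time $n$. It holds at later times because the distance to $\pi^N$ is non-increasing. □

MALA with $\delta=N^{-1/2}$ has $\varepsilon\delta N=1/2$, so Lemma 4 proves the second part of Proposition 1.

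**Proof of Theorem 1(a).** Here $\varepsilon=0$, and Lemma 4 applies. Start in $\mathcal S_R$. Let $\sigma$ be the first time at which the chain is in $\mathcal S_{1/\delta}$ or the event $\mathcal G_{\log N}$ has failed.

Before $\sigma$, the bounds (16) keep the chain in $\mathcal S_R$. There its acceptance probability is at least $ce^{-8L\delta R}=c/\sqrt{\log N}$. Since $\|x\|>2/\delta$, each accepted move on $\mathcal G_{\log N}$ multiplies $\|x\|$ by at most $1-\delta/2$. At most $2\delta^{-1}\log(\delta R)+2$ moves are therefore accepted up to time $\sigma$. It follows that
$$\mathbb E\sigma\le C\delta^{-1}\sqrt{\log N}\,\log(\delta R)=o(\delta^{-1}\log N).$$
With probability $1-o(1)$, the chain thus enters $\mathcal S_{1/\delta}$ within $\delta^{-1}\log N$ iterations. The strong Markov property and Lemma 4 give $T\le C\delta^{-1}\log N$. □

## Appendix D: Proof of Theorem 3

Throughout this appendix, $R=\sqrt N$.

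### D.1 Preliminary bounds

Compare $\pi^N$ with the marginal of $\Pi$ on the first $N$ coordinates. Before normalization, the ratio of the marginal density to $\pi^N$ lies between $\mathbb Ee^{-LZ_N}$ and $\mathbb Ee^{LZ_N}$, where $Z_N^2=\sum_{j>N}w_j\xi_j^2$. Both bounds tend to one, so the normalized ratio tends to one uniformly.

Consequently, the diffusion for $\pi^N$ has spectral gap at least $\lambda_\Pi-o(1)$. Also $\lambda_\Pi>0$, because the uniform logarithmic Sobolev inequality in the proof of Lemma 3 implies a uniform Poincaré inequality, which passes to the limit. By (1), the density of $\pi^N$ with respect to the standard Gaussian is bounded in $L^2$ of that Gaussian, uniformly in $N$.

We shall use two upper bounds:
$$\operatorname{Gap}\le\inf_xa(x),\qquad\text{and}\qquad\operatorname{Gap}\le(\lambda_\Pi+o(1))\delta\quad\text{if }\delta=o(1). \tag{17}$$
The first is classical (compare Roberts and Tweedie, 1996). It follows by testing with indicators of small balls, since $a$ is continuous. For the second, take a fixed $C_b^\infty$ function $f$ of finitely many coordinates that nearly attains $\lambda_\Pi$. Bounding $\alpha$ by one and applying Taylor's formula gives $\mathcal E(f)\le\delta\,\pi^N(|\nabla f|^2)+\mathcal O(\delta^{3/2})$, uniformly in $\gamma\in[1,2]$.

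### D.2 Proof of part (a)

The tuning (5) has $\gamma\in[1,2]$ for large $N$, with $h\sim\delta$ and $\varepsilon\sim1/(4\ell\sqrt N)$. By (17), only the lower bound on the gap is needed.

**Step 1: acceptance is never too rare.** Choose $D'>D$ with $2D'\ell<1$, and a constant $K$ with $\mathbb P(\mathcal G_K)\ge1/2$. On $\mathcal G_K$, (1) and (6) give
$$B(x,y)=B(x,\rho x)+\mathcal O\big(\sqrt\delta\,(1+\delta|x|)\big).$$
Apply the definition of $D$ at the point $\rho x$, with $\tau=h/\rho$ and a constant strictly between $D$ and $D'$. The error just displayed, the second term of (8) and the remainder in (8) are all $\mathcal O(1)+o(\delta)|x|$. Hence, for every $x\in\mathbb R^N$,
$$\Lambda\ge\varepsilon\delta\{(1-\varepsilon)|x|^2-N\}-D'\delta|x|-C\ge-\varepsilon\delta N-\frac{D'^2\delta}{4\varepsilon(1-\varepsilon)}-C .$$
The right-hand side equals $-\{1/4+D'^2\ell^2+o(1)\}\log N$. Since $D'^2\ell^2<1/4$, we obtain $\inf_xa(x)/\delta\to\infty$.

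**Step 2: localization.** Put $F(x)=\|x\|+|z(x)|$. Using $|x|/\sqrt N\le1+|z(x)|/\sqrt N$ in (7), we find on $\mathcal G_{\log N}$ that
$$|z(y)|=\{\rho^2+o(\delta)\}\,|z(x)|+\mathcal O(\sqrt\delta\log N).$$
Together with (6), this gives, for every $x$,
$$(1-3\delta)F(x)-C\sqrt\delta\log N\le F(y)\le(1-\delta/2)F(x)+C\sqrt\delta\log N . \tag{18}$$
Note that $\sqrt\delta\log N=o(\delta N^{1/3})$ and $\delta N^{1/3}=o(1)$.

Let $\theta(x)$ equal $0$ when $F\le N^{1/3}$, equal $\pi/2$ when $F\ge2N^{1/3}$, and be linear in $F$ in between. By (18), $|\theta(y)-\theta(x)|\le C\delta$ on $\mathcal G_{\log N}$, for every $x$.

Let $f$ have mean zero and $\|f\|_2=1$ in $L^2(\pi^N)$. Put $f_1=f\cos\theta$ and $f_2=f\sin\theta$. Expanding the squares gives the jump version of the IMS localization formula (Cycon et al., 1987):
$$\mathcal E(f_1)+\mathcal E(f_2)-\mathcal E(f)=\iint f(x)f(y)\big[1-\cos\{\theta(x)-\theta(y)\}\big]\pi^N(x)m(x,y)\,\mathrm dx\,\mathrm dy\le C\delta^2. \tag{19}$$
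The inequality uses $2|f(x)f(y)|\le f(x)^2+f(y)^2$ and symmetry.

**Step 3: the outer part.** If $F(x)\ge N^{1/3}$, then (18) gives $F(y)<F(x)$ except with a negligible probability $\nu$. By symmetry and the Cauchy-Schwarz inequality,
$$\iint|f_2(x)f_2(y)|\,\pi^Nm\le2\iint_{F(y)\ge F(x)}|f_2(x)f_2(y)|\,\pi^Nm\le2\sqrt\nu\,\|f_2\|_2^2 .$$
Step 1 now gives
$$\mathcal E(f_2)\ge\big(\inf_xa(x)-2\sqrt\nu\big)\|f_2\|_2^2\ge\lambda_\Pi\delta\,\|f_2\|_2^2 .$$

**Step 4: the inner part.** If $F(x)\le2N^{1/3}$, then $S(x)\le4$, and (8) gives $\Lambda=o(1)$ on $\mathcal G_{\log N}$. By Lemma 3(a), there are numbers $c_N\to1$ such that $d=(c_Np_t-m)^+$ has negligible integral in $y$ at these points. Enlarge $\nu$ so that it bounds this integral too. Since $\pi^N(x)d(x,y)$ is symmetric,
$$\mathcal E(f_1)\ge c_N\langle f_1,(I-H_t)f_1\rangle_{L^2(\pi^N)}-2\nu\ge(\lambda_\Pi-o(1))\,\delta\operatorname{Var}_{\pi^N}(f_1)-2\nu .$$

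As $f$ has mean zero, $\pi^N(f_1)^2\le\pi^N(F>N^{1/3})$. This probability is $o(1)$, because $F$ has bounded mean under the standard Gaussian and the density of $\pi^N$ is bounded in $L^2$. Hence $\mathcal E(f_1)\ge\lambda_\Pi\delta\|f_1\|_2^2-o(\delta)$.

Adding the bounds from Steps 3 and 4 and using (19) gives $\mathcal E(f)\ge(\lambda_\Pi-o(1))\delta$, uniformly in $f$. □

### D.3 Proof of part (b)

For $\tau\in[0,1]$, we have $B_1((1+\tau)u,u)\ge-2-\tau|u|$ and $|B_2((1+\tau)u,u)|\le\tau|u|v'(u)$. Since $v'(u)\to0$ as $|u|\to\infty$, it follows that $D\le b$. Taking $\tau=1$ and $x=(2\pi k,0,\dots,0)$ with $k\to\infty$ shows that $D=b$. Letting $\ell\uparrow1/(2b)$ in part (a) gives the lower bound on the supremum.

For the upper bound, fix $\eta>0$. Tunings with $\delta\le(1+\eta)\log N/(2b\sqrt N)$ are covered by the second bound in (17). We show that every other tuning has a point with $a(x)=o(N^{-1/2})$.

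Put $J=h\sqrt N$, so that $bJ\ge\frac12(1+\eta)\log N$. If $J>\log^3N$, Cases 3 and 4 of §B.1 provide a point where $a$ is negligible. Otherwise, choose $u\in[\sqrt N-7,\sqrt N]$ with $\rho u\in2\pi\mathbb Z$, and let $x=x^{[1]}(u)$. Lemma 2(a) gives $B\le-(1-o(1))bJ$ on $\mathcal G_{\log N}$.

If $|\omega|\ge\log^2N$, then $a(x)$ is negligible by (9). If not, (8) gives, on $\mathcal G_{\log N}$,
$$\Lambda\le-\omega^2-\sqrt2\,\omega Z-(1-o(1))bJ,\qquad Z=\langle x,\xi\rangle/\sqrt N\sim\mathcal N(0,1).$$
Whatever the value of $\omega$, we have $\mathbb E\exp(-\omega^2-\sqrt2\,\omega Z)=1$. Therefore
$$a(x)\le N^{-(1+\eta)/2+o(1)}+\mathbb P(\mathcal G_{\log N}^c)=o(N^{-1/2}).$$
The first bound in (17) applies, and letting $\eta\downarrow0$ completes the proof. □
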